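\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\re}{Re}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nrm}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\ip}[1]{\langle #1\rangle_{\mathrm{av}}}

\title{Decision-Dependent Risk Minimization in Periodic Environments:\\ Minimax Regret and the Price of an Unknown Period}
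\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies loss minimization when the data respond to decisions with geometrically decaying memory, and both the loss and the response are seasonal. Ray, Drusvyatskiy, Fazel and Ratliff (2022) treated the time-invariant, strongly convex problem and left periodic environments open. We determine the minimax regret against the best policy under bandit feedback, for horizons $T$ that are polynomially large in the dimension $d$, the period $P$ and the mixing time $\tau$. For a known period and $\tau\geq2$ it is $\Theta(d\sqrt{P\min\{P,\tau\log T\}\,T})$. For an unknown period we determine the whole Pareto frontier up to logarithmic factors. An algorithm with worst-case regret $B$ on non-seasonal environments must pay an additional $d\min\{P^2,\tau\}T/B$ on seasonal ones, and this trade-off is attained without knowing either $P$ or $\tau$. Thus the period can be learned for free when there is no memory, whereas memory imposes a polynomial price that peaks at $P\approx\sqrt\tau$. The lower bound comes from the large sieve inequality, and the algorithm probes the population with sinusoids of random rational frequency.
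\end{abstract}

\section{Introduction}

A posted price or a deployed classifier changes the behavior of the people subject to it, and hence the data on which it is judged. Performative prediction models this by letting the data distribution depend on the decision \citep{perdomo}. The response is rarely immediate. \citet{ray} study a population of which a fraction $1-\lambda$ reacts at each step, so that a decision takes about $\tau=1/(1-\lambda)$ steps to take effect. They find the best fixed decision by holding each query until the distribution has mixed. In their parking data the estimates of $\lambda$ reach $0.996$, so the dependence on $\tau$ matters.

Such populations also follow a calendar. Demand, and its sensitivity to price, vary with the day and the season. \citet{ray} name periodic environments as the first direction left open by their work. In a periodic environment the distribution never settles, and every fixed decision can have linear regret. The seasons cannot be optimized separately, because today's loss is incurred on people who are still responding to decisions from other seasons.

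The decision-maker may also not know which cycle matters, or whether any does. Memory makes this hard to find out. A slow population averages a seasonal response over time, so a pattern that is worth exploiting can be almost invisible under a constant decision. This paper determines what memory costs in a seasonal environment, and what it costs not to know the calendar.

\subsection{Contributions}
We work with periodic versions of the convexity assumptions of \citet{ray}. The decision-maker sees one loss value per step. Regret is measured against the best of all policies that know the environment. The matching bounds hold when $T$ exceeds a fixed polynomial in $d$, $P$ and $\tau$.

\begin{itemize}
\item \textbf{Known period} (Algorithm~\ref{alg:learn}, Corollary~\ref{cor:known}). The minimax regret is
\[
\Theta\Big(d\sqrt{P\min\{P,n\}\,T}\Big),\qquad n\asymp1+\frac{\log T}{\log(1/\lambda)},
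\]
with no logarithmic gap. Without seasons, memory does not affect the rate. With seasons it costs a factor $\sqrt{\min\{P,n\}}$, and the logarithm in $n$ cannot be removed.

\item \textbf{Unknown period and decay rate} (Algorithm~\ref{alg:adapt}, Corollary~\ref{cor:unknown}). Among algorithms with regret about $B\geq d\sqrt T$ on non-seasonal environments, the optimal regret for periods up to $P$ is
\[
\tilde\Theta\Big(B+d\sqrt{P\min\{P,\tau\}\,T}+\frac{d\min\{P^2,\tau\}\,T}{B}\Big).
\]
One algorithm attains this simultaneously for all $P$ and $\tau$. No lower bound on the strength of the seasonal effect is assumed.
\end{itemize}

In particular, if an algorithm is to be optimal when there are no seasons, then not knowing the period multiplies its regret by $1+\min\{P,\tau/P\}/d$, up to logarithms. Short and long periods are free, and intermediate ones are not. The reason is that a seasonal effect at frequency $\nu$ passes through a slow population only when the decisions oscillate within about $1/\tau$ of $\nu$. There are about $P^2$ candidate frequencies, and they fall into at most about $\tau$ such bands.

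\subsection{Related work}

\paragraph{Performative prediction.}
\citet{miller} give conditions for convexity of the decision-dependent risk, and our monotonicity calculation extends theirs. Stateful responses are studied by \citet{brown}, \citet{ray}, \citet{izzo} and \citet{liu}, all of whom seek a single decision in a time-invariant environment. \citet{kumar} allow changing losses under geometric decay, with full information and a fixed comparator. \citet{cutler} and \citet{lee} allow exogenous change. Their guarantees depend on the drift or path length of the target, and the path length of a nonconstant periodic target is linear in $T$.

\paragraph{Periodic bandits.}
The closest work on unknown periods is that of \citet{chen}. They treat finitely many arms without memory, and first identify the periods by thresholding a periodogram. See also \citet{ohnishi} and \citet{jayraj} on learning oscillations from bandit feedback. In our setting the period need not be identifiable, and the seasonal signal may have to be excited by costly decisions. Pareto frontiers for adaptation appear in \citet{lattimore} and \citet{locatelli}. We know of no earlier matching bounds that combine seasonality with decision-dependent memory.

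\paragraph{Bandit convex optimization.}
For smooth, strongly convex losses with an interior minimizer and no memory, the optimal regret is $\tilde\Theta(d\sqrt T)$ \citep{shamir,ito}. One could treat a cycle as one decision in $\mathbb R^{dP}$ and spend an epoch of $P+n$ steps on each evaluation. Substituting into that rate gives $dP\sqrt{(P+n)T}$, which exceeds the minimax regret by a factor of at least $\sqrt{\max\{P,n\}}$. Our estimator combines simultaneous perturbation \citep{spall,flaxman} with a finite credit window, as in policy gradient methods \citep{baxter}.

\paragraph{Testing and periodic control.}
We borrow several further ideas. Detecting a signal is cheaper than estimating it \citep{ingster}, which \citet{foster} exploit for model selection in bandits. Our allocation of test lengths is Levin's work investment strategy \citep{goldreich}. Our probes measure what control theory calls a harmonic transfer function \citep{wereley}. Lemma~\ref{lem:turnpike} is a simple instance of the periodic turnpike property; see \citet{zanon}.

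\section{Preliminaries}

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\X\subseteq\mathbb B$ be closed and convex. An environment consists of losses $\ell_t(x,z)$ and distribution maps $\D_t(x)$, both $P$-periodic in $t\in\ZZ$, a decay rate $\lambda\in[0,1)$, and an initial distribution $p_0$. At step $t=1,\dots,T$ the decision-maker chooses $x_t\in\X$, and the distribution becomes
\[
p_t=\lambda p_{t-1}+(1-\lambda)\D_t(x_t).
\]
A fresh sample $z_t\sim p_t$ is drawn, and only $y_t=\ell_t(x_t,z_t)$ is revealed. The case $P=1$ is the zeroth order model of \citet{ray}. Assume $T\geq3$ and put
\[
\tau=\frac1{1-\lambda},\qquad w_j=(1-\lambda)\lambda^j,\qquad n=1+\Big\lceil\frac{4\log T}{\log(1/\lambda)}\Big\rceil,
\]
with $n=1$ if $\lambda=0$. Then $\lambda^n\leq T^{-4}$ and $\tau\leq n\leq6\tau\log T$.

The total risk of a sequence $x\in\X^T$ is $J(x)=\sum_{t=1}^T\E_{z\sim p_t}\ell_t(x_t,z)$, and the regret is
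\[
\Reg=\E J(x_1,\dots,x_T)-\min_{u\in\X^T}J(u).
\]
The comparator is evaluated on the distributions that it would itself induce. Since the decisions determine $p_t$, no feedback policy has expected total loss below $\min J$.

Write $R_{t,s}(x,x')=\E_{z\sim\D_s(x')}\ell_t(x,z)$. We assume the following for all $t$ and $s$.

\begin{assumption}[Standing]\label{a:standing}
\leavevmode
\begin{enumerate}[label=\alph*.,itemsep=0pt]
\item $|\ell_t|\leq1$, and $\ell_t$ is differentiable and $\xi$-strongly convex in $x$.
\item $\nabla_x\ell_t$ is $\beta$-Lipschitz in $(x,z)$.
\item $\D_s$ is $\gamma$-Lipschitz in the Wasserstein-1 distance, and $\alpha:=\xi-2\gamma\beta>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Mixture Dominance]\label{a:mix}
The function $R_{t,s}(x,\cdot)$ is convex for every $x\in\X$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
On $\X\times\X$, the gradient and Hessian of $R_{t,s}$ have norm at most $G$, and the Hessian is $G$-Lipschitz in operator norm.
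\end{assumption}

A \emph{schedule} is a sequence $X\in\X^{\ZZ}$. If it has been followed forever, its risk at time $t$ is
\[
h_t(X)=\sum_{j\geq0}w_jR_{t,t-j}(X_t,X_{t-j}).
\]
Let $\Av_t$ denote the average of a periodic sequence over a period. For periodic sequences put $\ip{X,Y}=\Av_t\langle X_t,Y_t\rangle$, with norm $\nrm{\cdot}$.

\begin{definition}
The \emph{optimal schedule} $X^*$ minimizes $\LL(X)=\Av_th_t(X)$ over $P$-periodic schedules.
\end{definition}

\begin{assumption}[Interior Optimum]\label{a:int}
For a known $r\in(0,1]$, every $X_t^*$ lies in $\X_r=\{x:x+r\mathbb B\subseteq\X\}$.
\end{assumption}

These assumptions are in force throughout. They follow those of \citet{ray}, except that smoothness is imposed on $R_{t,s}$ rather than on $\LL$, and that Assumption~\ref{a:int} leaves room to explore around the optimum. The letters $C$ and $c$ denote positive constants that depend only on $\alpha,G,r$ and may change from line to line. The notation $\tilde O,\tilde\Theta$ hides powers of $\log T$.

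The first lemma shows that $X^*$ is nearly optimal among all policies, and reduces regret to tracking error.

\begin{lemma}\label{lem:turnpike}
For $x\in\X^T$ let $S(x)=\sum_{t=1}^T\|x_t-X^*_t\|^2$. Then
\[
\tfrac\alpha2S(x)-6\tau\leq J(x)-\min J\leq G\,S(x)+12\tau .
\]
\end{lemma}
The proof is in Appendix~\ref{app:tech}.

\section{Algorithms \& Regret Analysis}

Both algorithms maintain a working period $Q$ and a credit window $m\leq Q$. They perturb all $Q$ seasons at once, and charge each season for the losses of the $m$ seasons that begin with it. The second algorithm also tests whether $Q$ and $m$ are adequate. Sequences are always indexed by absolute time.

\subsection{Known Period}

Let $a_{t,j}(X)=\partial h_t(X)/\partial X_{t-j}\in\mathbb R^d$. The gradient of $\LL$ with respect to $\ip{\cdot,\cdot}$ is $\nabla\LL(X)_s=\sum_{j\geq0}a_{s+j,j}(X)$. For $Q\mid P$, let $\Pi_Q$ be the orthogonal projection onto $Q$-periodic sequences, which averages over each residue class. Define the windowed gradient and its residual by
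\[
g^{Q,m}(X)=\Pi_Q\Big[\Big(\sum_{j\geq0:\ j\bmod Q<m}a_{s+j,j}(X)\Big)_{s\in\ZZ}\Big],
\qquad \res(X)=\nabla\LL(X)-g^{Q,m}(X).
\]
Note that $g^{Q,Q}=\Pi_Q\nabla\LL$. In general $g^{Q,m}$ is not a gradient field, but it remains strongly monotone. This is what allows learning with the wrong $Q$ and $m$. Let $\mathcal K_Q$ be the set of $Q$-periodic schedules with values in $\X_r$.

\begin{lemma}\label{lem:mono}
Let $Q\mid P$ and $1\leq m\leq Q$. On $Q$-periodic schedules, $g^{Q,m}$ is $\alpha$-strongly monotone and $2G$-Lipschitz. Hence there is a unique $X^{Q,m}\in\mathcal K_Q$ with $\ip{g^{Q,m}(X^{Q,m}),Y-X^{Q,m}}\geq0$ for all $Y\in\mathcal K_Q$. It satisfies
\[
\alpha\nrm{X^{Q,m}-X^*}\leq\nrm{\res(X^{Q,m})}.
\]
\end{lemma}

\begin{algo}[Windowed Zeroth Order Method]\label{alg:learn}
The inputs are $Q$, $m$ and a number of cycles $K$. Start from any $X^1\in\mathcal K_Q$. In epoch $k=1,2,\dots$, set $\delta_k=\min\{r,(d^2m/(Kk))^{1/4}\}$ and $\eta_k=2/(\alpha(k+1))$.
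\begin{enumerate}[itemsep=0pt]
\item \emph{Query.} Draw $V_1,\dots,V_Q$ independently and uniformly from the unit sphere, and extend $V$ periodically. For each sign in turn, follow $X^k\pm\delta_kV$ for $2KQ$ steps. Let $I^\pm$ be the last $KQ$ of these steps.
\item \emph{Update.} For each $s$ modulo $Q$, set
\[
Y_s^\pm=\frac1K\sum_{t\in I^\pm:\ (t-s)\bmod Q<m}y_t,\qquad
\hat g_s=\frac d{2\delta_k}(Y_s^+-Y_s^-)V_s,\qquad
X_s^{k+1}=\proj_{\X_r}(X_s^k-\eta_k\hat g_s).
\]
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:learn}
Suppose that $Q\mid P$, $1\leq m\leq Q$ and $n\leq KQ\leq T$. If $Q=P$, put $\varrho=0$. Otherwise assume $KQ\geq P^2$ and put $\varrho=P/(KQ)$. Run Algorithm~\ref{alg:learn} from any time and state for a whole number of epochs, totaling $N\leq5T$ steps. Then its decisions $x_t$ and its last iterate $X$ satisfy
\[
\E\sum_t\|x_t-X_t^{Q,m}\|^2+N\E\nrm{X-X^{Q,m}}^2\leq C\,\Gamma,
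\qquad \Gamma:=d\sqrt{QmT}+dmKQ\log T+\varrho^2T.
\]
\end{lemma}

\begin{theorem}\label{thm:known}
With $Q=P$, $m=\min\{P,n\}$ and $K=\lceil n/P\rceil$, Algorithm~\ref{alg:learn} satisfies, for every $T\geq3$,
\[
\Reg\leq C\Big(d\sqrt{P\min\{P,n\}\,T}+dPn\log T\Big).
\]
\end{theorem}
The proofs are in Appendix~\ref{app:known}.

\subsection{Unknown Period and Decay Rate}

Now suppose that all we know about $P$ and $\tau$ is that both are at most $\Lambda:=T^{1/16}$. Given an exploration budget $B\geq\sqrt T$, set
\[
\delta^2=\frac{\min\{B,\sqrt{\Lambda T}\}}T,\qquad M_0=\lceil T^{9/20}\rceil,\qquad e(\theta)=\exp(2\pi\ii\theta).
\]
Frequencies are taken modulo one, and $|\theta|_{\mathbb T}$ is the distance from $\theta$ to $\ZZ$.

Fix $Q$, $m$, a schedule $X\in\mathcal K_Q$ and a length $M\geq M_0$, and put $\epsilon=6\sqrt{\log T/M}$. To \emph{probe with $V$} is to follow $X+V$ for $2M$ steps and record the last $M$. A \emph{trial of length $M$} consists of the following two tests.

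\paragraph{Frequency test.}
Draw a positive integer $L\leq\Lambda\log^3T$ with probability proportional to $1/L$. Draw $\omega$ uniformly from $\frac1L\ZZ/\ZZ$, and a coordinate vector $u$ uniformly. For $k=0,1,2,3$, probe with $V_t^k=\delta\cos(2\pi\omega t+k\pi/2)\,u$, and let $I_k$ be the recorded steps. Form
\[
\hat f(\nu)=\frac1{2M}\sum_{k=0}^3\ii^{-k}\sum_{t\in I_k}y_t\,e(-(\omega+\nu)t).
\]
Repeat the same four probes to obtain a second copy $\hat f'$. For each integer $q\leq\Lambda$, prime power $\pp\nmid Q$ and bandwidth $\vartheta\geq0$, let
\[
\N(q,\pp,\vartheta)=\big\{\nu\in\tfrac1q\ZZ/\ZZ:\ \pp\text{ divides the reduced denominator of }\nu,\ \ |\omega+\nu|_{\mathbb T}\leq\vartheta\big\}.
\]
There are at most $\Lambda^3$ distinct nonempty sets of this form. Raise a \emph{period alarm} with label $\pp$ if one of them satisfies
\[
U_\N:=\re\sum_{\nu\in\N}\hat f(\nu)\overline{\hat f'(\nu)}>13\epsilon^2\sqrt{|\N|}.
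\]

\paragraph{Lag test.}
Draw a residue $s$ modulo $Q$ and a coordinate vector $u$ uniformly. Probe with $\pm V$, where $V_t=\delta\sqrt Q\,\one\{t\equiv s \bmod Q\}\,u$, and let $I^\pm$ be the recorded steps. For $m<m'\leq Q$ form
\[
\hat b(m')=\frac{\sqrt Q}{2M}\sum_\pm\pm\sum_{t\in I^\pm}y_t\,\one\{m\leq(t-s)\bmod Q<m'\}.
\]
Raise a \emph{memory alarm} if $|\hat b(m')|>3\epsilon\sqrt{m'}$ for some $m'$.

\medskip
An \emph{audit of size $N$} runs $\lceil N/M\rceil$ trials of length $M$, with fresh randomness, for each $M\in\{M_0,2M_0,4M_0,\dots\}$ with $M\leq N$. The many short trials find an effect that is concentrated in a few directions or frequencies. The few long trials find one that is spread out.

\begin{algo}[Learn and Audit]\label{alg:adapt}
Start with $Q=m=1$. In each \emph{round}, set $K=\lceil T^{1/3}/Q\rceil$ and run stages $j=0,1,\dots$ with $N_j=4KQ\,2^j$.
\begin{enumerate}[itemsep=0pt]
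\item \emph{Learn.} Run Algorithm~\ref{alg:learn} afresh for $2^j$ epochs, and let $X$ be its last iterate.
\item \emph{Audit.} Run an audit of size $N_j$ at $X$.
\item \emph{Update.} If there were alarms, act on the first one and start a new round. A period alarm with label $\pp$ sets $Q\gets\operatorname{lcm}(Q,\pp)$. A memory alarm sets $m\gets\min\{2m,Q\}$.
\end{enumerate}
Stop after $T$ steps. If $\delta\sqrt\Lambda>r$, or if ever $Q>\Lambda$, play arbitrarily.
\end{algo}

Call a period alarm \emph{false} if $\pp\nmid P$, and a memory alarm \emph{false} if $m\geq n$. The next lemma is the main step of the analysis. Put
\[
\psi=\min\{P^2,\tau\}\sqrt{1+P/\tau}.
\]

\begin{lemma}\label{lem:audit}
Let $T\geq C$, $P,\tau\leq\Lambda$, $Q\mid P$, $X\in\mathcal K_Q$ and $N\leq2T$. Conditionally on the past, an audit of size $N$ raises a false alarm with probability at most $2T^{-3}$. It raises an alarm with probability at least $7/8$ whenever
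\[
N\nrm{\res(X)}^2\geq C\,d\,\psi\,\delta^{-2}\log^6T.
\]
\end{lemma}

\begin{theorem}\label{thm:adapt}
For every $B\geq\sqrt T$ and every environment with $P,\tau\leq T^{1/16}$, Algorithm~\ref{alg:adapt} satisfies
\[
\Reg\leq C\log^8T\cdot\Big(B+d\sqrt{P\min\{P,\tau\}\,T}+\frac{d\min\{P^2,\tau\}\,T}B\Big).
\]
\end{theorem}
The proofs are in Appendix~\ref{app:unknown}.

\section{Lower Bounds}

Fix $\X=\mathbb B$, $r=\xi=\beta=\frac12$, $\gamma=\frac14$ and $G=1$, so that $\alpha=\frac14$. All constants in this section are absolute. For an algorithm $\mathcal A$, let $\Reg_P(\mathcal A)$ be its worst-case regret over environments with these constants, decay rate $\lambda$, and period at most $P$. The algorithm may be randomized and may depend on $\lambda$, $P$ and $T$.

\begin{theorem}\label{thm:lower}
If $T\geq\max\{C,(dP\tau)^5\}$, then every algorithm satisfies
\[
\Reg_P(\mathcal A)\geq c\,d\sqrt{P\min\{P,n\}\,T}.
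\]
The environments used in the proof are all $P$-periodic.
\end{theorem}

\begin{theorem}\label{thm:sieve}
If $T\geq\max\{C,(dP\tau)^5\}$, then every algorithm satisfies
\[
\Reg_1(\mathcal A)\cdot\Reg_P(\mathcal A)\geq c\,d\min\{P^2,\tau\}\,T.
\]
This holds even if the loss is known and time-invariant and the samples $z_t$ are observed.
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. Under the condition on $T$ we have $dPn\log T\leq C\sqrt T$, so Theorems~\ref{thm:known} and~\ref{thm:lower} match.

\begin{corollary}[Main result for a known period]\label{cor:known}
If $T\geq\max\{C,(dP\tau)^5\}$, the minimax regret over $P$-periodic environments is $\Theta(d\sqrt{P\min\{P,n\}\,T})$.
\end{corollary}

Since $\Reg_P\geq\Reg_1$, Theorems~\ref{thm:adapt}, \ref{thm:lower} and~\ref{thm:sieve} give the frontier.

\begin{corollary}[Main result for an unknown period]\label{cor:unknown}
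Let $T\geq C$ and $d,P,\tau\leq T^{1/16}$, and put
\[
F_P(B)=B+d\sqrt{P\min\{P,\tau\}\,T}+d\min\{P^2,\tau\}\,T/B.
\]
Every algorithm has $\Reg_1\geq c\,d\sqrt T$ and $\Reg_P\geq c\,F_P(\Reg_1)$. Conversely, for each $B\geq d\sqrt T$, Algorithm~\ref{alg:adapt} has $\Reg_1=\tilde O(B)$ and $\Reg_P=\tilde O(F_P(B))$, simultaneously for all such $P$ and $\tau$.
\end{corollary}

For example, take $d=1$ and $B=\sqrt T$. Up to logarithms, the optimal regret divided by $\sqrt T$ is as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
& $P\leq\sqrt\tau$ & $\sqrt\tau\leq P\leq\tau$ & $P\geq\tau$\\\hline
Period known & $P$ & $P$ & $\sqrt{P\tau}$\\
Period unknown & $P^2$ & $\tau$ & $\sqrt{P\tau}$\\\hline
\end{tabular}
\end{center}

\section{Discussion and Future Directions}

The period and the decay rate play different roles. The lower bounds allow $\lambda$ to be known, while Algorithm~\ref{alg:adapt} does not use it. Ignorance of the decay rate therefore costs only logarithms, whereas ignorance of the period can cost a factor $\sqrt\tau/d$. The upper bounds use the weights $w_j$ only through the fact that they form a probability vector with $\sum_{j\geq k}w_j\leq\lambda^k$. They therefore also cover a population that is a mixture of different decay rates, each at most $\lambda$.

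The matching bounds concern long horizons. We have not optimized the exponent $1/16$ or the powers of $\log T$, and we report no experiments. The rates for horizons comparable to $\tau$ or $P$ remain open. So do optimal schedules on the boundary of $\X$, and environments with several incommensurable cycles.

\appendix

\section{Technical Lemmas and Notation}\label{app:tech}

\paragraph{Notation.}
Write $\nabla_1,\nabla_2$ for the partial gradients of $R_{t,s}$, and $\|X\|_\infty=\sup_t\|X_t\|$. Put $\bar w_j=w_j+\one\{j=0\}$, so that $\sum_j\bar w_j=2$. Explicitly,
\[
a_{t,j}(X)=w_j\nabla_2R_{t,t-j}(X_t,X_{t-j})+\one\{j=0\}\sum_{i\geq0}w_i\nabla_1R_{t,t-i}(X_t,X_{t-i}).
\]

\paragraph{Elementary estimates.}
Assumption~\ref{a:smooth} and Taylor's theorem give
\begin{gather}
\|a_{t,j}(X)\|\leq G\bar w_j,\qquad \|a_{t,j}(X)-a_{t,j}(Y)\|\leq2G\bar w_j\|X-Y\|_\infty,\label{eq:a}\\
\Big|h_t(X+V)-h_t(X-V)-2\sum_j\langle a_{t,j}(X),V_{t-j}\rangle\Big|\leq C\|V\|_\infty^3.\label{eq:taylor}
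\end{gather}
The difference $g^{Q,m'}-g^{Q,m}$ involves only lags $j\geq m$. Hence
\begin{equation}\label{eq:tail}
\|g^{Q,m'}(X)-g^{Q,m}(X)\|_\infty\leq GT^{-4}\qquad\text{if }\min\{Q,n\}\leq m\leq m'\leq Q.
\end{equation}
If the last $k\geq1$ decisions up to time $t$ agree with a schedule $X$, then unrolling the dynamics gives
\begin{equation}\label{eq:mix}
|\E_{z\sim p_t}\ell_t(x_t,z)-h_t(X)|\leq2\lambda^k.
\end{equation}
If $\phi$ is $q$-periodic and $I$ is an interval of $M$ integers, then
\begin{equation}\label{eq:av}
\Big\|\frac1M\sum_{t\in I}\phi_t-\Av\phi\Big\|\leq\frac{2q}M\|\phi\|_\infty,
\qquad\text{and}\qquad\sum_{t\in I}\phi_t\leq2M\Av\phi\quad\text{if }\phi\geq0,\ M\geq q.
\end{equation}
Finally, let $R=R_{t,s}$. Assumptions~\ref{a:standing} and~\ref{a:mix} give $\nabla^2_{11}R\succeq\xi I$ and $\nabla_{22}^2R\succeq0$. By the dual form of the Wasserstein distance, $\nabla_1R(x,\cdot)$ is $\gamma\beta$-Lipschitz, so $\|\nabla^2_{12}R\|\leq\gamma\beta$. Therefore, for $\chi\in\{0,1\}$ and $u,v\in\mathbb R^d$,
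\begin{equation}\label{eq:hess}
\big\langle(u,\chi v),\nabla^2R\,(u,v)\big\rangle\geq(\xi-\gamma\beta)\|u\|^2-\gamma\beta\|v\|^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:turnpike}]
Extend $x$ by $X^*$ outside $\{1,\dots,T\}$, and let $\tilde J(x)=\sum_{t\in\ZZ}(h_t(x)-h_t(X^*))$. The terms with $t\leq0$ vanish, and those with $t>T$ are at most $2\lambda^{t-T}$ in absolute value. Applying \eqref{eq:mix} with $k=t$ to both $x$ and $X^*$ yields
\[
|J(x)-J(X^*)-\tilde J(x)|\leq6\tau.
\]
The gradient of $\tilde J$ in $x_s$ at $X^*$ is $\nabla\LL(X^*)_s$, which is zero by Assumption~\ref{a:int}. Sum \eqref{eq:hess} with $\chi=1$ over $t$ and $j$, with weights $w_j$. This shows $\nabla^2\tilde J\succeq\alpha I$, and Assumption~\ref{a:smooth} gives $\nabla^2\tilde J\preceq2GI$ in the same way. Hence $\frac\alpha2S\leq\tilde J\leq GS$. In particular $J(X^*)-6\tau\leq\min J\leq J(X^*)$, and the claim follows.
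\end{proof}

\section{Proofs for the Known Period Setting}\label{app:known}

\subsection{Proof of Lemma~\ref{lem:mono}}
Put $g=g^{Q,m}$ and $\chi_j=\one\{j\bmod Q<m\}$. For $Q$-periodic $U$,
\[
\ip{g(X),U}=\Av_t\sum_jw_j\big\langle\nabla R_{t,t-j}(X_t,X_{t-j}),(U_t,\chi_jU_{t-j})\big\rangle.
\]
Differentiate in $X$ along a $Q$-periodic direction $V$. By Cauchy--Schwarz the result is at most $2G\nrm U\nrm V$. For $U=V$ it is at least $\alpha\nrm V^2$, by \eqref{eq:hess}. So $g$ is Lipschitz and strongly monotone, and its variational inequality on the compact convex set $\mathcal K_Q$ has a unique solution $\bar X$.

Since $g(\bar X)$ is $Q$-periodic and $\Pi_QX^*\in\mathcal K_Q$, we have $\ip{g(\bar X),\bar X-X^*}=\ip{g(\bar X),\bar X-\Pi_QX^*}\leq0$. The field $\nabla\LL=g^{P,P}$ is strongly monotone and vanishes at $X^*$. Hence
\[
\alpha\nrm{\bar X-X^*}^2\leq\ip{\nabla\LL(\bar X),\bar X-X^*}\leq\ip{\res(\bar X),\bar X-X^*},
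\]
and Cauchy--Schwarz completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:learn}}
Put $\sigma^2=d^2m/K$ and $\bar X=X^{Q,m}$. Consider epoch $k$, condition on the past, and write $X=X^k$ and $\delta=\delta_k$. Fix $s$ and let $W=\{t:(t-s)\bmod Q<m\}$. For $Q$-periodic $Z$ define
\[
\Phi^\pm(Z)=\frac1K\sum_{t\in I^\pm\cap W}h_t(Z),
\]
viewed as a function of $Z_1,\dots,Z_Q$. The sum has $Km$ terms. Given $V$, the observations in the epoch are independent. So $Y_s^\pm$ has conditional variance at most $m/K$, and by \eqref{eq:mix} its conditional mean is within $2mT^{-4}$ of $\Phi^\pm(X\pm\delta V)$. For a residue $l$ modulo $Q$,
\begin{equation}\label{eq:partial}
\partial_l\Phi^\pm(Z)=\sum_{j:\ l+j\in W}\ \frac1K\sum_{t\in I^\pm:\ t\equiv l+j}a_{t,j}(Z).
\end{equation}

\paragraph{Bias.}
The inner average in \eqref{eq:partial} runs over $K$ consecutive terms of a sequence with period $P/Q$, which is constant if $Q=P$. By \eqref{eq:a} and \eqref{eq:av},
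\[
\|\partial_s\Phi^\pm(Z)-g^{Q,m}(Z)_s\|\leq4G\varrho.
\]
The divergence theorem, applied to $V_s$ alone as in \citet{flaxman}, gives
\[
\E\big[\pm\tfrac d\delta\Phi^\pm(X\pm\delta V)V_s\big]=\E\,\partial_s\Phi^\pm(X\pm\delta V'),
\]
where $V'$ is $V$ with $V_s$ replaced by a uniform point of $\mathbb B$. Using \eqref{eq:a} again,
\[
\nrm{\E\hat g-g^{Q,m}(X)}\leq b_k:=C(\delta+\varrho+dmT^{-4}/\delta).
\]

\paragraph{Second moment.}
By \eqref{eq:partial}, $\Phi^\pm$ is Lipschitz in $Z_l$ with constant $L_l=G\sum_j\bar w_j\one\{l+j\in W\}$. We have $L_l\leq2G$ and $\sum_lL_l=2Gm$, so $\sum_lL_l^2\leq4G^2m$. An $L$-Lipschitz function of a uniform unit vector has variance at most $2L^2/d$. This is the Poincar\'e inequality for $d\geq2$, and is immediate for $d=1$. The Efron--Stein inequality therefore gives $\operatorname{Var}\Phi^\pm(X\pm\delta V)\leq Cm\delta^2/d$.

By \eqref{eq:av}, applied to each of the $m$ residue classes in $W$, we have $|\Phi^+(Z)-\Phi^-(Z)|\leq4m\varrho$ for all $Z$. Since $V$ and $-V$ have the same law, the means of $\Phi^\pm(X\pm\delta V)$ differ by at most $4m\varrho$. Altogether
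\[
\E\nrm{\hat g}^2\leq\frac{Cd^2}{\delta^2}\Big(\frac mK+\frac{m\delta^2}d+m^2\varrho^2+m^2T^{-8}\Big)\leq v_k:=C\Big(\frac{\sigma^2}{\delta^2}+dm\Big),
\]
because the hypotheses give $m^2\varrho^2\leq m/K$ and $mK\leq T$.

\paragraph{Recursion.}
Let $D_k=\E\nrm{X^k-\bar X}^2$. Lemma~\ref{lem:mono} gives $\ip{g^{Q,m}(X),X-\bar X}\geq\alpha\nrm{X-\bar X}^2$. Nonexpansiveness of the projection and Young's inequality then give
\[
D_{k+1}\leq(1-\alpha\eta_k)D_k+\eta_kb_k^2/\alpha+\eta_k^2v_k.
\]
Multiply by $k(k+1)$, and use $\delta_k^2=\min\{r^2,\sigma/\sqrt k\}$ and $kmK\leq2T$. We obtain
\[
k(k+1)D_{k+1}\leq(k-1)kD_k+C\big(\sigma\sqrt k+\sigma^2+dm+k\varrho^2\big).
\]
Sum over $k$. Since $D_k\leq4$ and $\min\{1,\sigma^2/k\}\leq\sigma/\sqrt k$, it follows that
\[
D_k\leq C\big(\sigma/\sqrt k+dm/k+\varrho^2\big).
\]
Epoch $k$ contributes at most $8KQ(D_k+\delta_k^2)$ to $\E\sum_t\|x_t-\bar X_t\|^2$. There are $k_0=N/(4KQ)$ epochs, and $4KQ\sigma\sqrt{k_0}=2d\sqrt{QmN}$. So both the sum of these contributions and $ND_{k_0+1}$ are at most $C\Gamma$.\qed

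\subsection{Proof of Theorem~\ref{thm:known}}
We have $mKP\leq\min\{P,n\}(P+n)\leq2Pn$. If $KP>T$, the claim follows from $\Reg\leq2T$. Otherwise apply Lemma~\ref{lem:learn} with $\lceil T/(4KP)\rceil$ epochs, letting the last epoch run to its end. By Lemma~\ref{lem:mono} and \eqref{eq:tail}, $\nrm{X^{P,m}-X^*}\leq GT^{-4}/\alpha$. Hence $\E S\leq C(d\sqrt{PmT}+dPn\log T)$. Lemma~\ref{lem:turnpike} and $\tau\leq n$ finish the proof.\qed

\section{Proofs for the Unknown Period Setting}\label{app:unknown}

We may assume that $T$ exceeds a sufficiently large constant, since otherwise Theorem~\ref{thm:adapt} is trivial. Note that $T^{-1/2}\leq\delta^2\leq T^{-15/32}$. For large $T$ all probes are feasible, $n\leq T^{1/3}\leq M_0$, and
\begin{equation}\label{eq:small}
4G^2\delta^2\leq1/M_0.
\end{equation}

\subsection{Technical Lemmas}
Fix $Q\mid P$, $m\leq Q$ and $X\in\mathcal K_Q$, and write $a_{t,j}=a_{t,j}(X)$. This sequence is $P$-periodic in $t$. For rational $\nu$ and real $\zeta$ define
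\[
H_\nu(\zeta)=\sum_{j\geq0}e(-\zeta j)\Av_s\big[e(-\nu s)\,a_{s+j,j}\big]\in\mathbb C^d.
\]
Then $H_\nu=0$ unless $\nu\in\frac1P\ZZ$, and $H_\nu(0)$ is the Fourier coefficient of $\nabla\LL(X)$ at $\nu$. The two tests estimate
\begin{align*}
f(\nu)&=\delta\Av_t\Big[e(-\nu t)\sum_je(-\omega j)\,u^\top a_{t,j}\Big]=\delta\,u^\top H_\nu(\omega+\nu),\\
b(m')&=\delta\,u^\top\big(g^{Q,m'}(X)-g^{Q,m}(X)\big)_s.
\end{align*}
Put $A_\N=\sum_{\nu\in\N}|f(\nu)|^2$. Parseval's identity and \eqref{eq:a} give
\begin{equation}\label{eq:max}
A_\N\leq4G^2\delta^2,\qquad b(m')^2\leq4G^2\delta^2.
\end{equation}

\begin{lemma}\label{lem:accurate}
Let $M_0\leq M\leq2T$. Conditionally on the past and on its own random choices, a trial is \emph{accurate} with probability at least $1-T^{-4}$, in the sense that for all nonempty $\N$ and all $m'$,
\[
|U_\N-A_\N|\leq\tfrac12A_\N+13\epsilon^2\sqrt{|\N|},\qquad|\hat b(m')-b(m')|\leq2\epsilon\sqrt{m'}.
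\]
\end{lemma}

\begin{proof}
Under the conditioning the decisions are deterministic, so the $y_t\in[-1,1]$ are independent.

\emph{Means.} Let $\nu\in\frac1q\ZZ$ with $q\leq\Lambda$. In $\E\hat f(\nu)$, replace $\E y_t$ by $h_t(X+V^k)$ using \eqref{eq:mix}. The summands then have period $PqL\leq\Lambda^3\log^3T$, so by \eqref{eq:av} we may replace each window average by $\Av_t$. Next, $V^{k+2}=-V^k$ and $V_t^0-\ii V_t^1=\delta e(\omega t)u$. Hence \eqref{eq:taylor} gives
\[
\frac12\sum_{k=0}^3\ii^{-k}h_t(X+V^k)=\delta\sum_je(\omega(t-j))\,u^\top a_{t,j}+O(\delta^3).
\]
Therefore
\[
|\E\hat f(\nu)-f(\nu)|\leq C\big(T^{-4}+\Lambda^3\log^3T/M+\delta^3\big)\leq\epsilon/\sqrt\Lambda.
\]
The last step holds for large $T$, because $\Lambda^7\log^6T=o(M_0)$ and $\sqrt\Lambda\,\delta^3\leq T^{-43/64}$.

For the lag test, a lag $j$ contributes to the linear term in \eqref{eq:taylor} only at times $t\equiv s+j$ modulo $Q$. At those times the indicator in $\hat b(m')$ equals $\one\{m\leq j\bmod Q<m'\}$. The same three replacements thus give
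\[
|\E\hat b(m')-b(m')|\leq C\sqrt Q\big(T^{-4}+P/M+Q^{3/2}\delta^3\big)\leq\epsilon,
\]
since $Q^2\delta^3\leq T^{-37/64}$.

\emph{Fluctuations.} Fix $\N\subseteq\frac1q\ZZ/\ZZ$. As vectors in $\mathbb C^\N$, write $\hat f=\mu+\zeta$ and $\hat f'=\mu'+\zeta'$, where $\mu,\mu'$ are the means. Then $\|\mu-f\|\leq\epsilon$ and $\|\mu'-f\|\leq\epsilon$. For a fixed $v\in\mathbb C^\N$, the variable $\re\langle\zeta,v\rangle$ is a linear form in the $y_t-\E y_t$. Its coefficients are bounded by $\frac1{2M}|\sum_\nu v_\nu e(\nu t)|$. By Parseval's identity and \eqref{eq:av}, their squares sum to at most $2\|v\|^2/M$. Hoeffding's inequality gives
\[
\Pr\big(|\re\langle\zeta,v\rangle|>\epsilon\|v\|\big)\leq2\exp(-\epsilon^2M/4)=2T^{-9},
\]
and likewise for $\zeta'$. Apply this to $\zeta$ with $v=\mu'$ and with the $2|\N|$ real coordinate directions. Apply it to $\zeta'$ with $v=\mu$ and, by independence, with $v=\zeta$. Outside the exceptional events,
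\[
|U_\N-A_\N|\leq4\epsilon\sqrt{A_\N}+3\epsilon^2+\epsilon^2\sqrt{2|\N|}\leq\tfrac12A_\N+13\epsilon^2\sqrt{|\N|}.
\]
The squared coefficients of $\hat b(m')$ sum to at most $m'/M$. So it deviates from its mean by more than $\epsilon\sqrt{m'}$ with probability at most $2T^{-9}$. We have used fewer than $T$ exceptional events, and a union bound finishes the proof.
\end{proof}

The gradient is determined by $H_\nu(0)$, but a probe measures $H_\nu(\omega+\nu)$. The next lemma relates the two.

\begin{lemma}\label{lem:hit}
Let $\vartheta=1/(4\pi\tau)$. For every $\nu\in\frac1P\ZZ/\ZZ$,
\[
\E_\omega\Big[\one\{|\omega+\nu|_{\mathbb T}\leq\vartheta\}\,\|H_\nu(\omega+\nu)\|^2\Big]\geq\frac{c\,\big(\|H_\nu(0)\|^2-CT^{-4}\big)}{\min\{P^2,\tau\}\log^3T}.
\]
\end{lemma}

\begin{proof}
Each admissible $L$ has probability at least $1/(L\log T)$. So the event that $L=P$ and $\omega=-\nu$ has probability at least $1/(P^2\log T)$. This proves the bound with $P^2$ in the denominator.

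For the bound with $\tau$, we may assume $\eta:=\|H_\nu(0)\|>0$. Let $\varphi(\zeta)=\re\langle H_\nu(\zeta),H_\nu(0)\rangle/\eta$. The law $(w_j)$ is stochastically dominated by the exponential law with mean $\tau$. So for $k\geq1$,
\[
|\varphi^{(k)}|\leq G(2\pi)^k\sum_jw_jj^k\leq G(2\pi\tau)^kk!.
\]
Let $p$ be the Taylor polynomial of $\varphi$ at $0$ of degree $k=\lceil2\log_2T\rceil$. Then $|\varphi-p|\leq GT^{-2}$ on $[-\vartheta,\vartheta]$. On this interval, Markov's inequality for polynomials states that $\max|p'|\leq(k^2/\vartheta)\max|p|$. Since $\max|p|\geq p(0)=\eta$, there is a closed subinterval of length $\vartheta/(2k^2)$ on which $|p|\geq\eta/2$. On that subinterval $\|H_\nu\|^2\geq\eta^2/8-G^2T^{-4}$.

Let $L_0=\lceil2k^2/\vartheta\rceil\leq C\tau\log^2T$. For large $T$, every $L\in[L_0,2L_0]$ is admissible. For each such $L$, the grid $\nu+\frac1L\ZZ$ meets the subinterval. So $\omega+\nu$ lands in it, modulo one, with probability at least
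\[
\sum_{L=L_0}^{2L_0}\frac1{L^2\log T}\geq\frac1{4L_0\log T}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:audit}}
An audit has at most $N\leq2T$ trials. By Lemma~\ref{lem:accurate}, all of them are accurate with probability at least $1-2T^{-3}$.

\paragraph{No false alarms.}
If $\pp\nmid P$, then no $\nu\in\N(q,\pp,\vartheta)$ lies in $\frac1P\ZZ$, so $A_\N=0$. If $m\geq n$, then $|b(m')|\leq\delta GT^{-4}\leq\epsilon$ by \eqref{eq:tail}. In both cases an accurate trial stays at or below the threshold.

\paragraph{Strength of one trial.}
By orthogonality, $\nrm{\res(X)}^2=E_1+E_2$, where
\[
E_1=\nrm{(I-\Pi_Q)\nabla\LL(X)}^2,\qquad E_2=\nrm{g^{Q,Q}(X)-g^{Q,m}(X)}^2.
\]

Suppose $Q\neq P$. By Parseval's identity, $E_1$ is the sum of $\|H_\nu(0)\|^2$ over the frequencies $\nu$ whose reduced denominator divides $P$ but not $Q$. Each such denominator is divisible by a prime power $\pp$ with $\pp\mid P$ and $\pp\nmid Q$. There are at most $\log_2P\leq\log T$ such prime powers. Fix one whose frequencies contribute at least $E_1/\log T$.

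Let $\N=\N(P,\pp,1/(4\pi\tau))$, so that $|\N|\leq1+P/\tau$. An accurate trial raises an alarm if $A_\N>52\epsilon^2\sqrt{|\N|}$. It therefore does so if $M\Sigma_1>1$, where
\[
\Sigma_1=\frac{A_\N}{52\cdot36\,\sqrt{1+P/\tau}\,\log T}.
\]
Since $\E|u^\top v|^2=\|v\|^2/d$, summing Lemma~\ref{lem:hit} over the frequencies belonging to $\pp$ gives
\begin{equation}\label{eq:strength}
\E\Sigma_1\geq\frac{c\,\delta^2}{d\psi\log^5T}\,(E_1-CT^{-3}).
\end{equation}
If $Q=P$, then $E_1=0$ and we take $\Sigma_1=0$.

Now let $m^*=\min\{Q,n\}$, so that $m^*\leq6\psi\log T$. Suppose $m<m^*$. An accurate trial raises an alarm if $|b(m^*)|>5\epsilon\sqrt{m^*}$. This is the condition $M\Sigma_2>1$, where $\Sigma_2=b(m^*)^2/(25\cdot36\,m^*\log T)$. By \eqref{eq:tail},
\[
\E\,b(m^*)^2=\frac{\delta^2}d\nrm{g^{Q,m^*}(X)-g^{Q,m}(X)}^2\geq\frac{\delta^2}{2d}(E_2-CT^{-8}).
\]
So \eqref{eq:strength} also holds for $\Sigma_2$ and $E_2$. If $m\geq m^*$, it holds with $\Sigma_2=0$, again by \eqref{eq:tail}.

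Put $\Sigma=\max\{\Sigma_1,\Sigma_2\}$. Given $X$, it depends only on the random choices of the trial, and not on the trial's length or starting time. Its values in different trials are thus independent and identically distributed. By \eqref{eq:small} and \eqref{eq:max}, $\Sigma\leq1/M_0$. With a large enough constant, the hypothesis of the lemma gives
\begin{equation}\label{eq:levin}
\E\Sigma>(2+6\log_2N)/N.
\end{equation}

\paragraph{Some length succeeds.}
Inequality \eqref{eq:levin} forces $N>M_0$, so the audit is nonempty. Its largest length exceeds $N/2$. Suppose that $\Pr(\Sigma>1/M)<3M/N$ for every length $M$ that it uses. Splitting the range of $\Sigma$ into dyadic intervals gives
\[
\E\Sigma\leq\frac2N+\sum_{M>M_0}\frac2M\cdot\frac{3M}N\leq\frac{2+6\log_2N}N,
\]
which contradicts \eqref{eq:levin}. So some length has $\Pr(M\Sigma>1)\geq3M/N$. With probability at least $1-\exp(-3)$, one of its $\lceil N/M\rceil$ trials has $M\Sigma>1$. An alarm is therefore raised with probability at least $1-\exp(-3)-2T^{-3}\geq7/8$.\qed

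\subsection{Proof of Theorem~\ref{thm:adapt}}
For the analysis, let the environment run past time $T$. Let each round continue until it acts on an alarm or exhausts its stages with $N_j\leq2T$. In the second case more than $T$ steps have elapsed, and we stop. We also stop after any audit that contains a false alarm. If there is no false alarm, this process contains the first $T$ steps of the algorithm. The \emph{cost} of a step is $\|x_t-X_t^*\|^2$.

\paragraph{Number of rounds.}
In every round of this process, $Q\mid P$ and $m\leq\min\{Q,2n\}$. A period alarm at least doubles $Q$. A memory alarm doubles $m$ or sets $m=Q$, and the latter happens at most once for each value of $Q$. So there are at most $C\log T$ rounds, each with at most $C\log T$ stages. By Lemma~\ref{lem:audit}, false alarms contribute at most $4T\cdot CT^{-3}\log^2T\leq C$ to $\E S$.

\paragraph{Cost of a round.}
Condition on the start of a round, and put $\bar X=X^{Q,m}$ and $D=\nrm{\bar X-X^*}$. Lemma~\ref{lem:learn} applies, since $\max\{n,P^2\}\leq T^{1/3}\leq KQ\leq2T^{1/3}$. Using $m\leq\sqrt{Qm}$,
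\begin{equation}\label{eq:gamma}
\Gamma\leq d\sqrt{QmT}+2dmT^{1/3}\log T+P^2T^{1/3}\leq Cd\sqrt{P\min\{P,n\}\,T}.
\end{equation}
The audit in stage $j$ lasts at most $CN_j\log T$ steps, and each probe has mean squared amplitude at most $2\delta^2$. By Lemma~\ref{lem:learn} and \eqref{eq:av}, the expected cost of stage $j$, given that it is reached, is at most
\[
C\log T\,\big(\Gamma+N_j\delta^2+N_jD^2\big).
\]

Let $\Xi=C_1(\Gamma+d\psi\delta^{-2}\log^6T)$, with $C_1$ a large constant, and suppose that $N_jD^2\geq\Xi$. By Lemma~\ref{lem:learn} and Markov's inequality, the audited schedule satisfies $\nrm{X-\bar X}\leq\alpha D/(8G)$ with probability at least $7/8$. By Lemma~\ref{lem:mono}, $\res$ is $4G$-Lipschitz and $\nrm{\res(\bar X)}\geq\alpha D$. On that event $\nrm{\res(X)}\geq\alpha D/2$, so Lemma~\ref{lem:audit} gives an alarm with probability at least $7/8$.

The round thus survives each stage with $N_jD^2\geq\Xi$ with conditional probability at most $1/4$, while $N_j$ only doubles. Hence
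\[
\E\sum_{j\text{ reached}}N_jD^2\leq C(\Xi+N_0D^2)\leq C\,\Xi,
\]
where we used $N_0D^2\leq16KQ\leq16\Gamma$. The expected cost of the round is at most $C\log T\,(\Gamma\log T+T\delta^2+\Xi)$.

\paragraph{Conclusion.}
Sum over rounds, and use \eqref{eq:gamma}, $n\leq6\tau\log T$ and $T\delta^2\leq B$. This gives
\[
\E S\leq C\log^8T\,\Big(B+d\sqrt{P\min\{P,\tau\}\,T}+d\psi\delta^{-2}\Big).
\]
If $P>\tau$, then $\psi\leq\sqrt{2P\tau}$ and $\delta^{-2}\leq\sqrt T$, so $d\psi\delta^{-2}\leq d\sqrt{2P\tau T}$. If $P\leq\tau$, then $\psi\leq\sqrt2\min\{P^2,\tau\}\leq P\sqrt{2\Lambda}$ and $\delta^{-2}\leq T/B+\sqrt{T/\Lambda}$. In this case
\[
d\psi\delta^{-2}\leq\sqrt2\,d\min\{P^2,\tau\}\,T/B+\sqrt2\,dP\sqrt T.
\]
Lemma~\ref{lem:turnpike} completes the proof.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

In both constructions each observation is equivalent, given the decision, to a random sign with mean in $[-\frac14,\frac14]$. The Kullback--Leibler divergence between two such signs with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)\leq2(\mu-\mu')^2$. Since $\alpha=\frac14$, Lemma~\ref{lem:turnpike} gives $\Reg\geq\frac18\E S-6\tau$.

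\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.}
The effect of each season will be spread evenly over $m$ seasons. Put
\[
m=\min\Big\{P,\ 1+\Big\lfloor\frac{\log T}{20\log(1/\lambda)}\Big\rfloor\Big\}\geq\frac{\min\{P,n\}}{82},\qquad\Delta^2=\frac d{16}\sqrt{\frac{Pm}T}.
\]
For $0\leq l<P$ let $W_l=\sum_{j\equiv l\ (\mathrm{mod}\ P)}w_j$. Set $\kappa_l=1/(mW_l)$ for $l<m$ and $\kappa_l=0$ otherwise, and extend $\kappa$ periodically. The weights $k_j=w_j\kappa_j$ sum to one, and give mass at most $1/m$ to each residue class. For $l<m$ we have $W_l\geq\lambda^l/\tau\geq T^{-1/20}/\tau$. Hence
\begin{equation}\label{eq:delta}
\Delta\leq\Delta\sum_{l<P}\kappa_l\leq\tfrac14\sqrt{dP}\,T^{-1/4}\cdot\tau T^{1/20}\leq\tfrac14.
\end{equation}

Let $\theta$ be a $P$-periodic sequence in $\{\pm\Delta/\sqrt d\}^d$. Take $z\in[-1,1]^P$, with coordinates $z(l)$ indexed modulo $P$, and let
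\[
\ell_t(x,z)=\tfrac14\|x\|^2-\tfrac12z(t).
\]
Under $\D_s(x)$ the coordinates are independent signs with $\E z(s+l)=\kappa_l\langle\theta_s,x\rangle$. Under $p_0$ they are uniform signs. Coupling coordinatewise and using \eqref{eq:delta} shows that $\D_s$ is $\frac14$-Lipschitz. Moreover,
\[
R_{t,s}(x,x')=\tfrac14\|x\|^2-\tfrac12\kappa_{t-s}\langle\theta_s,x'\rangle,\qquad\nabla\LL(X)=\tfrac12(X-\theta).
\]
So all the assumptions hold, and $X^*=\theta$. The sign observed at time $t$ has conditional mean $\sum_{s=1}^tk_{t-s}\langle\theta_s,x_s\rangle$.

\paragraph{Information.}
Let $\mathbb P_\theta$ be the law of the interaction. Let $\theta^{l,i}$ be $\theta$ with coordinate $i$ of season $l$ flipped. By Cauchy--Schwarz, the flip changes the mean at time $t$ by an amount whose square is
\[
\frac{4\Delta^2}d\Big(\sum_{s\leq t,\ s\equiv l}k_{t-s}x_{s,i}\Big)^2\leq\frac{4\Delta^2}{dm}\sum_{s\leq t,\ s\equiv l}k_{t-s}x_{s,i}^2.
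\]
Sum over $t$, $l$ and $i$. The chain rule for the divergence gives
\[
\sum_{l,i}\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{l,i}})\leq\frac{8\Delta^2}{dm}\E_\theta\sum_{s=1}^T\|x_s\|^2.
\]

\paragraph{Assouad's argument.}
Draw $\theta$ uniformly, and let $\bar S$ be the resulting expectation of $S$. We claim that $\bar S\geq T\Delta^2/8$. We may assume $\bar S\leq T\Delta^2$, and then $\E\sum_s\|x_s\|^2\leq4T\Delta^2$. So the divergence, averaged over $\theta$, $l$ and $i$, is at most $32T\Delta^4/(d^2Pm)=1/8$.

Let $\mathrm{TV}_{l,i}$ be the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^{l,i}}$, averaged over $\theta$. By the inequalities of Pinsker and Jensen, its average over $l$ and $i$ is at most $1/4$. For $t\equiv l$, the event $x_{t,i}\theta_{l,i}\leq0$ has probability at least $\frac12(1-\mathrm{TV}_{l,i})$, and it contributes at least $\Delta^2/d$ to $S$. Each season occurs at least $T/(2P)$ times. Therefore
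\[
\bar S\geq\frac T{2P}\cdot\frac{\Delta^2}d\cdot\frac{3dP}8\geq\frac{T\Delta^2}8.
\]
So some $\theta$ has regret at least $2^{-10}d\sqrt{PmT}-6\tau$. Since $\tau\leq T^{1/5}$, the theorem follows for large $T$.\qed

\subsection{Proof of Theorem~\ref{thm:sieve}}
Let $\mathcal F$ be the set of fractions in $[0,1)$ whose reduced denominator is at most $P$. At least $P^2(1-\sum_{p\text{ prime}}p^{-2})\geq P^2/2$ pairs in $\{1,\dots,P\}^2$ are coprime, so $|\mathcal F|\geq P^2/4$. The large sieve inequality \citep{mv} states that, for any interval $I$ of $N$ integers and any complex numbers $u_j$,
\begin{equation}\label{eq:sieve}
\sum_{\nu\in\mathcal F}\Big|\sum_{j\in I}u_je(-\nu j)\Big|^2\leq(N+P^2)\sum_{j\in I}|u_j|^2.
\end{equation}

\paragraph{Construction.}
Take $z\in[-1,1]$ and $\ell(x,z)=\frac14\|x\|^2-\frac12z$, so that observing the loss is the same as observing $z$. Let $p_0$ be a uniform sign. In the \emph{null} environment, $\D_s(x)=p_0$ for all $s$ and $x$. It has period one, and its regret is $\frac14\E_0\sum_t\|x_t\|^2$.

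Put $B=\Reg_1(\mathcal A)$. Theorem~\ref{thm:lower} with period one, whose proof uses this same loss, gives $B\geq cd\sqrt T$. Let
\[
\Delta^2=c_1\,d\min\{P^2,\tau\}/B,
\]
where $c_1$ is a small absolute constant. For large $T$ we have $\Delta\leq\frac14$ and $B\geq6\tau$. For $\nu\in\mathcal F$ and $i\leq d$, the \emph{alternative} $(\nu,i)$ lets $\D_s(x)$ be a sign with mean $\Delta\cos(2\pi\nu s)\,x_i$. It satisfies the assumptions and has period at most $P$. Its optimal schedule is $\Delta\cos(2\pi\nu t)$ times the $i$th coordinate vector. Since $\Av_t\cos^2(2\pi\nu t)\geq\frac12$ and $T\geq2P$, we have $\sum_{t=1}^T\|X_t^*\|^2\geq T\Delta^2/4$.

\paragraph{No sequence of decisions excites all alternatives.}
Set $x_s=0$ outside $\{1,\dots,T\}$. The chain rule gives
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\nu,i})\leq2\Delta^2\,\E_0\sum_t\Big|\sum_{j\geq0}w_jx_{t-j,i}\,e(-\nu j)\Big|^2.
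\]
Split the lags into blocks $I_k=[kN,(k+1)N)$ with $N=\lceil\tau\rceil\leq2\tau$. On $I_k$ we have $w_j\leq\exp(-k)/\tau$. For every realization of the decisions, \eqref{eq:sieve} yields
\[
\sum_t\sum_{\nu\in\mathcal F}\Big|\sum_{j\in I_k}w_jx_{t-j,i}\,e(-\nu j)\Big|^2\leq(N+P^2)\,\frac{N\exp(-2k)}{\tau^2}\sum_sx_{s,i}^2.
\]
By the triangle inequality in $\ell_2$, the same expression with all lags included is at most $C(1+P^2/\tau)\sum_sx_{s,i}^2$. Average over $\nu$ and $i$, and use $\E_0\sum_s\|x_s\|^2\leq4B$. This gives
\[
\frac1{d|\mathcal F|}\sum_{\nu,i}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\nu,i})\leq\frac{C\Delta^2B}d\Big(\frac1{P^2}+\frac1\tau\Big)\leq2Cc_1.
\]
Choose $c_1$ so that the right side is at most $1/8$. By Pinsker's inequality, some alternative is then within total variation distance $1/4$ of the null.

\paragraph{Conclusion.}
By Markov's inequality, the event $\sum_t\|x_t\|^2\leq16B$ has probability at least $3/4$ under the null. It therefore has probability at least $1/2$ under that alternative. On this event,
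\[
S\geq\tfrac12\sum_t\|X_t^*\|^2-\sum_t\|x_t\|^2\geq T\Delta^2/8-16B.
\]
Hence $\Reg_P(\mathcal A)\geq T\Delta^2/128-B-6\tau$. Since $\Reg_P(\mathcal A)\geq B\geq6\tau$, we conclude that
\[
3\,\Reg_P(\mathcal A)\geq\frac{T\Delta^2}{128}=\frac{c_1\,d\min\{P^2,\tau\}\,T}{128\,\Reg_1(\mathcal A)}.
\]
This proves the theorem.\qed

\end{document}
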